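# One third of the degree: sharp moment bounds for variational problems with nonnegative polynomial Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract.** For calculus of variations problems with unbounded velocity, convergence of the homogenized moment-SOS hierarchy has been derived from an a priori $L^r$ bound on the velocity, where $r$ is the degree of the Lagrangian in that variable. We determine how far the exponent can be lowered when $r\ge4$, the state lies in a box and the Lagrangian is bounded below. For scalar problems, an $L^q$ bound with $q>1$ excludes a relaxation gap for all such Lagrangians if and only if $q\ge\max\{r/3,3/2\}$. Over all state dimensions, with interior end points and a lower bound valid near the box, the threshold is $(r+2)/3$. Neither convexity nor coercivity is assumed. For integer $q$ between the threshold and $r$, a hierarchy with some redundant constraints converges to the optimal value without a bound on the mass of the homogenized measure. Below the thresholds there can be a gap even when the zero function is a minimizer.

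## 1 Introduction

Occupation measures turn a polynomial optimal control problem into a linear program (LP), which the moment-SOS hierarchy solves when all variables are bounded [2]. Unbounded controls were treated by Claeys, Henrion and Kružík [3], and through homogenization by Sehnalová, Henrion, Korda and Kružík [1]. The analysis in [1] requires a minimizing sequence whose velocities are bounded in $L^r$, where $r$ is the degree of the Lagrangian in the velocity. This bound is added to the LP, where it excludes singular trajectories and controls the mass of the homogenized measure. When the leading coefficient of the Lagrangian has zeros, the bound can be hard to find and may not exist. We ask for which exponents $q<r$ an $L^q$ bound can replace it.

The obstacle is the Lavrentiev phenomenon. Polynomial examples go back to Manià [4] and to Ball and Mizel [5], and scale-invariant examples were studied by Heinricher and Mizel [6]. Clarke and Vinter [7] used polynomial structure to restrict the singular sets of minimizers of convex problems. General criteria excluding the phenomenon are given in [9], for Lagrangians that are convex in the velocity, or comparable to such, and that satisfy a balance condition.

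The closest precedent for our exponent is the work [8] on state-independent double phase integrands $|u|^q+a(t)|u|^r$. It exploits the fact that smooth nonnegative weights vanish quadratically. Its condition, read formally in one independent variable, becomes $r\le3q$. A general polynomial Lagrangian has no such structure: it can vanish at isolated large velocities that depend on both time and state.

### Contribution

For polynomial Lagrangians of degree $r\ge4$ in the velocity that are bounded below, with the state in a box, we prove the following.

- For scalar problems, the least exponent $q>1$ that guarantees no relaxation gap is $r/3$ if $r\ge6$, and $3/2$ if $r=4$.
- The least exponent that works in all dimensions is $(r+2)/3$. Here the end points are interior and the lower bound holds near the box. The dimension of our counterexamples depends on $r$ and $q$.
- For integers $2\le q\le r$, a homogenized hierarchy converges to the value of the LP with the $L^q$ bound. It uses a known lower bound on the Lagrangian but no mass bound.

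For instance, a bound on the second moment suffices for all such scalar problems of degree six, but not for all multivariate ones.

### Outline

Section 2 states the problem, and Section 3 reduces the LP to individual trajectories. Section 4 contains the main step, a local analysis of scalar trajectories. Section 5 proves that there is no gap, and Section 6 proves convergence of the hierarchy. The examples of Section 7 show that both exponents are sharp.

### Notations

We write $\langle u\rangle=(1+|u|^2)^{1/2}$ and $s_\pm=\max\{\pm s,0\}$. The letters $K$ and $c$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le KB$. The Dirac measure at $s$ is $\delta_s$, and $\mathcal M_+$ denotes the finite positive measures.

## 2 Problem statement

Let $\mathscr X\subset\mathbb R^N$ be a compact box with nonempty interior, let $x_a,x_b\in\mathscr X$, and put $\Omega=[a,b]\times\mathscr X\times\mathbb R^N$. For a polynomial $l(t,x,u)$ of degree $r\ge4$ in $u$, consider

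$$
p^*=\inf\Big\{\int_a^b l(t,x,\dot x)\,dt:\ x\in W^{1,r}([a,b];\mathscr X),\ x(a)=x_a,\ x(b)=x_b\Big\}.\tag{1}
$$

The degree in $(t,x)$ is arbitrary. The first assumption is in force throughout.

**Assumption 1.** The Lagrangian is bounded below on $\Omega$. If $N\ge2$, it is also bounded below on $[a,b]\times\mathscr X'\times\mathbb R^N$ for a neighbourhood $\mathscr X'$ of $\mathscr X$, and $x_a,x_b$ are interior points of $\mathscr X$.

It follows that $r$ is even. Adding a constant, we assume in Sections 3–6 that $l\ge0$ on these sets. Now fix $q>1$ and $C<\infty$.

**Assumption 2.** Problem (1) has a minimizing sequence with $\int_a^b\langle\dot x_k\rangle^q\,dt\le C$.

**Remark 1.** For $q=r$ this is the assumption of [1], up to the value of $C$. For $q<r$ it is weaker. If $l\ge c|u|^q-K$, the cost of any trial trajectory provides an explicit $C$.

For another example, take $l=(3tu-2x)^6$ with $[a,b]=\mathscr X=[0,1]$, $x(0)=0$ and $x(1)=1$. Replacing $t^{2/3}$ by a chord near $0$ shows that $p^*=0$ and that Assumption 2 holds with $q=2$, $C=7/3$. No minimizing sequence is bounded in $W^{1,6}$, since a weak limit would have to be $t^{2/3}\notin W^{1,6}$.

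## 3 From measures to trajectories

The LP associated with Assumption 2 is

$$
\begin{aligned}
p_q^*(C)=\ &\inf_{\mu\in\mathcal M_+(\Omega)}\int l\,d\mu\\
\text{s.t. }\ &\int(\partial_tv+u\cdot\nabla_xv)\,d\mu=v(b,x_b)-v(a,x_a)\quad\forall v\in C^1([a,b]\times\mathscr X),\\
&\int\langle u\rangle^q\,d\mu\le C.
\end{aligned}\tag{2}
$$

**Definition 1 (Relaxed trajectory).** A relaxed trajectory on a subinterval of $[a,b]$ is an absolutely continuous $\mathscr X$-valued function $x$, together with a measurable family of probability measures $\omega_t$ such that $\iint|u|\,d\omega_t\,dt<\infty$ and $\dot x(t)=\int u\,d\omega_t$ a.e. Its occupation measure is $\mu=dt\,\delta_{x(t)}\,\omega_t$, and its cost is $\int l\,d\mu$. It is *$q$-admissible* if it joins $(a,x_a)$ to $(b,x_b)$ and $\int(l+|u|^q)\,d\mu<\infty$.

The next two propositions are standard in substance.

**Proposition 1 (Chattering).** *Consider a relaxed trajectory. Suppose that $\int|u|^rd\mu<\infty$, or that $N=1$ and $x$ is Lipschitz. Then the infimum of the cost over $\mathscr X$-valued $W^{1,r}$ functions with the same end points is at most $\int l\,d\mu$.*

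**Proof.** Consider the first case. Let $\bar x$ be the centre of $\mathscr X$. Let $\chi$ be smooth, zero at the ends of the time interval and positive inside. Replace $x$ by $x+\varepsilon\chi(\bar x-x)$ and $u$ by $(1-\varepsilon\chi)u+\varepsilon\dot\chi(\bar x-x)$. Since $l\le K\langle u\rangle^r$, the cost converges as $\varepsilon\to0$. So we may assume that $x(t)$ is interior at interior times. On two short end intervals we keep the function $x$, whose cost there is small by Jensen's inequality.

Partition the remaining interval with mesh $h$. By [10, Theorem 3], a Borel set-valued map into a nonnegative orthant has the same integrals of selections as its convex hull. Apply this to
$$t\mapsto\{(u_+,u_-,|u|^r,l(t,x(t),u)):u\in\mathbb R^N\}.$$
We obtain a control $u_h$ such that, on each cell, $u_h$, $|u_h|^r$ and $l(t,x(t),u_h)$ have the same integrals as $u$, $|u|^r$ and $l$ have against $\mu$. Its primitive $x_h$ agrees with $x$ at the nodes and converges uniformly to $x$, so it eventually stays in $\mathscr X$. Conclude with $|l(t,x_h,u_h)-l(t,x,u_h)|\le K|x_h-x|\langle u_h\rangle^r$.

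In the second case, let $\omega_t^M$ be the image of $\omega_t$ under $u\mapsto u1_{|u|\le M}$, and put $e(t)=\int_{|u|>M}u\,d\omega_t$. Replace $\omega_t$ by
$$(1-|e|)\,\omega^M_t+|e|\,\delta_{\dot x-e+\operatorname{sgn}e}$$
where $|e|\le1$, and by $\delta_{\dot x}$ elsewhere. The mean is still $\dot x$, and the supports are uniformly bounded. The cost increases by at most $K\mu(|u|>M)+K\|e\|_{L^1}$, which tends to zero as $M\to\infty$. The first case now applies. $\square$

**Proposition 2 (Superposition).** *Suppose that every $q$-admissible trajectory costs at least $p^*$. Then $p_q^*(C)\ge p^*$, with equality under Assumption 2.*

**Proof.** A feasible measure disintegrates as $\mu=dt\,\rho_t(dx)\,\omega_{t,x}(du)$. The measures $\rho_t$ solve the continuity equation from $\delta_{x_a}$ to $\delta_{x_b}$, with velocity $\bar u=\int u\,d\omega_{t,x}\in L^q(dt\,\rho_t)$. By [11, Lemma 8.1.2 and Theorem 8.2.1], they are the time marginals of a probability measure on absolutely continuous solutions of $\dot x=\bar u(t,x)$.

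Thus $\mu$ is an average of occupation measures of relaxed trajectories $(x,\omega_{t,x(t)})$. If its cost is finite, almost all of them are $q$-admissible, so $\int l\,d\mu\ge p^*$. The sequence in Assumption 2 gives the reverse inequality. $\square$

## 4 Local analysis using homogenization

In this section $N=1$ and $q=\max\{r/3,3/2\}$. Fix a $q$-admissible trajectory. Let $E(s,t)$ be its cost on $[s,t]$. Let $V(s,t)$ be the infimum of the cost over $\mathscr X$-valued $W^{1,r}$ functions joining $(s,x(s))$ to $(t,x(t))$.

We will show that $\liminf_{t\downarrow s}V(s,t)=0$ for every $s\in[a,b)$. Translate $(s,x(s))$ to the origin, and suppose to the contrary that

$$\liminf_{t\downarrow0}V(0,t)>0.\tag{H}$$

Put $\Phi(t,x)=\sum t^{i+1}x^j(x/t)^k$, summed over the monomials $t^ix^ju^k$ of $l$. The chord from the origin to $(t,x)$ costs at most $K\Phi(t,|x|)$. So (H) gives $\Phi(t,|x(t)|)\ge c_0>0$ for all small $t>0$, which forces $|x(t)|/t\to\infty$. After a reflection, $x(t)/t\to+\infty$.

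In particular $\mathscr X$ contains a right neighbourhood of $0$. As $r$ is even, the polynomial
$$f(t,x,w)=w^r\,l(t,x,1/w)$$
is nonnegative for small $t,x\ge0$ and all real $w$.

**Proposition 3 (Test curve).** *Under (H) there are functions $\hat t(w)\sim t_0w^\tau$ and $\hat x(w)\sim x_0w^n$ as $w\downarrow0$, with $t_0,x_0,\tau,n>0$, having the following properties. Put $\theta=\tau-n$, give $t,x,w$ the weights $\tau,n,1$, and let $D$ be the least weight of a monomial of $f$. Then*

$$n>q-1,\qquad 0<\theta\le1,\qquad f(\hat t,\hat x,w)=o(w^{r-1-n}),\qquad D\le r-1-\frac n\theta.\tag{3}$$

**Proof.** Hölder's inequality gives $x(t)\le Kt^{1/3}$, so $\log(x(t)/t^{1/4})\to-\infty$ as $t\downarrow0$. The derivative of this function is $\int(u/x-1/(4t))\,d\omega_t$. Hence, for every small $T>0$,
$$\int_{\{0<t<T,\ u\ge x/(4t)\}}\frac ux\,d\mu=\infty.$$
On the other hand, $l+|u|^q$ is integrable. So there is a sequence of points with $t\to0$, $x=x(t)$, $u\ge x/(4t)$ and $x(l+u^q)/u\to0$. Along it, $w=1/u\to0$.

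The origin therefore lies in the closure of the set of positive $(t,x,w,\varepsilon)$ satisfying
$$\Phi(t,x)\ge c_0,\qquad xw\le4t,\qquad xw\big(l(t,x,1/w)+w^{-q}\big)\le\varepsilon.$$
This set is semialgebraic, since $q$ is rational. By the curve selection lemma [12], an analytic curve starts at the origin and otherwise lies in the set. Parametrizing it by $w$ gives $\hat t$ and $\hat x$.

The third inequality yields $n>q-1$ and the estimate on $f$. The second yields $\theta\le1$. By the first, some monomial of $l$ satisfies $(i+1)\tau+jn\le\theta k$. Thus $\theta>0$ and $k\ge\tau/\theta+i\tau+jn$. The corresponding monomial $t^ix^jw^{r-k}$ of $f$ has weight at most $r-\tau/\theta=r-1-n/\theta$. $\square$

Let $G$ be the sum of the terms of $f$ of weight $D$. Our choice of $q$ leaves only one possible shape for it.

**Proposition 4 (Principal part).** *Under (H), $n$ is an integer and $G=\gamma(x-x_0w^n)^2$ with $\gamma>0$. The integer $e=r-1-3n$ satisfies*

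$$e\in\{0,1\},\qquad e(n+e)<2n,\qquad 2\theta>e.\tag{4}$$

**Proof.** Since $G$ is the limit of $\lambda^{-D}f(\lambda^\tau t,\lambda^nx,\lambda w)$ as $\lambda\downarrow0$, it is nonnegative for $t,x\ge0$ and $w\in\mathbb R$. By (3),
$$G(t_0,x_0,1)=0,\qquad n>\tfrac12,\qquad r<3n+3,\qquad D\le r-1-n<2n+2.$$

*Step 1: $G$ has degree at most one in $t$.* Otherwise $D\ge2\tau$, and (3) gives
$$2n+2\theta+n/\theta\le r-1.\tag{5}$$
The left side is at least $2n+2\sqrt{2n}>3$. So $r\ge6$, whence $n>1$ and $D<4n$. Combining (5) with $r-1<3n+2$ gives $(1-\theta)(n-2\theta)<0$. Therefore
$$\theta<1<n<2\theta.$$

The monomials $t^3$, $t^2x$ and $tx^3$ now have weight greater than $4n$. Hence $G(t,x,1)=g_2t^2+g_1(x)t+g_0(x)$, with a constant $g_2\ne0$ and $\deg g_1\le2$. At the interior minimum $(t_0,x_0)$ we have $g_1(x_0)=-2g_2t_0\neq0$. Comparing the weight of a term of $tg_1$ with that of the term in $t^2$ shows that $\tau-jn$ is an integer for some $j\in\{0,1,2\}$.

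The cases $j=1,2$ are impossible, because $\theta$ and $n-\theta$ lie in $(0,1)$. If $j=0$, then $\tau=2$, since $1<\tau<3$. Then $n<2\theta$ gives $n<4/3$, so $r=6$. This leads to $4=2\tau\le D\le5-n<4$, a contradiction.

*Step 2: $n$ is an integer.* Write $G(t,x,1)=g_0(x)+tg_1(x)$. Both $g_0$ and $g_1$ are nonnegative for $x\ge0$, so both vanish at $x_0$. Any nonzero one has a multiple positive root, and hence at least three terms by Descartes' rule of signs.

If $\Delta$ is the difference of two consecutive exponents of that polynomial, equality of weights makes $n\Delta$ an integer. If $n$ were not an integer, we would have $\Delta\ge2$, and so $n\Delta\ge\max\{2n,2\}$. Two such differences would give $D\ge2n+2$, a contradiction.

*Step 3: the shape of $G$.* We have $D<3n$. For $n\ge2$ this follows from $D<2n+2$, and for $n=1$ we have $r=4$ and $D\le2$. Thus $\deg g_1\le1$ and $\deg g_0\le2$. This forces $g_1=0$ and $G=\gamma w^h(x-x_0w^n)^2$, with $h=D-2n<2$. Nonnegativity for $w<0$ gives $h=0$.

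Now (3) reads $n/\theta\le n+e$, so $e\ge0$. Also $e<2$. If $e=1$, then $n$ is even because $r$ is. In both cases $e(n+e)<2n$, and hence $2\theta\ge2n/(n+e)>e$. $\square$

**Proposition 5 (Normal form).** *Under (H) there is an analytic function $\psi(w)\sim x_0w^n$ such that, for small $t,x,w\ge0$,*

$$\frac\gamma2y^2-KR\le f\le2\gamma y^2+KR,\tag{6}$$

*where $y=x-\psi(w)$ and $R=w^{2n+e+1}+tw^{n+e}+t^2$.*

**Proof.** By Proposition 4, $\partial_x^2f(0,0,0)=2\gamma$ and $\partial_xf(0,0,w)=-2\gamma x_0w^n+O(w^{n+1})$. The implicit function theorem gives an analytic $\psi(w)\sim x_0w^n$ with $\partial_xf(0,\psi(w),w)=0$. Put $A(w)=f(0,\psi(w),w)\ge0$ and $B(w)=\partial_tf(0,\psi(w),w)$. Taylor expansion in $(t,y)$ gives
$$\frac\gamma2y^2-Kt^2\le f-A-tB\le2\gamma y^2+Kt^2.$$

Since $f(2t,\psi(w),w)\ge0$, we have $tB\ge-A/2-Kt^2$. Together with the lower bound above, this yields $A+t|B|\le K(f+t^2)$. On the test curve the right side is $o(w^{2n+e})$, by (3) and (4). As $\tau\le n+1$, we obtain $A=o(w^{2n+e})$ and $B=o(w^{n+e-1})$. Analyticity improves these to $A=O(w^{2n+e+1})$ and $B=O(w^{n+e})$. $\square$

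So $l$ has a single valley of cheap large velocities, and it depends weakly on time. We use this to start slowly and recover the delay later.

**Proposition 6 (No entry cost).** *We have $\liminf_{t\downarrow s}V(s,t)=0$ for every $s\in[a,b)$, and $\liminf_{t\uparrow s}V(t,s)=0$ for every $s\in(a,b]$.*

**Proof.** By time reversal it suffices to contradict (H). Using (4), choose
$$\frac e{2n}<\kappa<\frac1{n+e}.$$

*Step 1: slow chords.* By (6), $f\le K(t+x+w^n)^2$. Let $x$ and $w=t/x$ be small, with $t\ge x^{1+\kappa}$. The chord from the origin to $(t,x)$ then costs at most
$$Kx(x^2+w^{2n})w^{-3n-e}\le K\big(x^{3-\kappa(3n+e)}+x^{1-\kappa(n+e)}\big),\tag{7}$$
which tends to zero with $x$. Hence (H) implies $t\le x(t)^{1+\kappa}$ for all small $t$.

*Step 2: a convex model independent of time.* Let $\phi(x)\asymp x^{1/n}$ be the inverse of $\psi$ on a right neighbourhood of $0$, and put
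$$\Psi(x,w)=\phi(x)^{2n-2}\,(\phi(x)-w)_+^2\,w^{1-r}.$$
This function is convex in $w>0$, being a product of nonnegative, nonincreasing, convex functions. Let $\eta=\min\{1/n,\kappa,2\kappa-e/n\}>0$. We claim that for small $x$, $0\le t\le2x^{1+\kappa}$ and $0<w\le\phi(x)$,

$$\Psi\le K\big(w\,l(t,x,1/w)+x^{\eta-1}\big),\qquad w\,l(t,x,1/w)\le K\big(\Psi+x^{\eta-1}\big).\tag{8}$$

Indeed, $wl=fw^{1-r}$. Since $\psi'(w)\asymp w^{n-1}$, we have $y\asymp\phi^{n-1}(\phi-w)$ and so $y^2w^{1-r}\asymp\Psi$. If $w\ge\phi/2$, then
$$Rw^{1-r}\le K\big(x^{1/n-1}+x^{\kappa-1}+x^{2\kappa-e/n-1}\big)\le Kx^{\eta-1}.$$
If $w<\phi/2$, then $y\asymp x$ and $R=o(x^2)$, so $f\asymp y^2$. In both cases (6) gives (8). The first inequality in (8) is trivial for $w>\phi(x)$.

*Step 3: monotone rearrangement.* Fix a small $T>0$ and put $Y=x(T)$. The constants $K$ below do not depend on $T$. For a bounded Borel function $h\ge0$ vanishing outside $(0,Y)$,
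$$\int_{\{0<t<T\}}h(x)u_+\,d\mu\ge\int_0^Th(x(t))\,\dot x(t)\,dt=\int_0^Yh.$$
Multiplying by a Radon–Nikodym density, we obtain a positive measure $\sigma\le1_{\{0<t<T\}}u_+\mu$ whose $x$-marginal is Lebesgue measure on $(0,Y)$.

Let $\bar w(\xi)\in(0,\phi(\xi)]$ be the conditional mean under $\sigma$ of $\min\{1/u,\phi(x)\}$, given $x=\xi$. Jensen's inequality and (8) give
$$\int_0^Y\bar w\,d\xi\le\int\frac{d\sigma}u\le T,\qquad\int_0^Y\Psi(\xi,\bar w)\,d\xi\le K\big(E(0,T)+Y^\eta\big).\tag{9}$$

The second bound implies that $\bar w^{1-r}$ is integrable on $(\delta,Y)$ for each $\delta>0$. Multiply $\bar w$ on $(Y/2,Y)$ by a constant slightly below $1$. Then $\int_0^Y\bar w<T$. By dominated convergence, the second bound in (9) persists with $2K$ in place of $K$.

*Step 4: a competitor.* For small $\delta>0$ define
$$\vartheta(\xi)=\delta^{1+\kappa}+\int_\delta^\xi\bar w,\qquad\delta\le\xi\le Y.$$
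Then $\vartheta(Y)<T$. Since $\kappa<1/n$, also $\vartheta(\xi)\le\xi^{1+\kappa}+\xi\phi(\xi)\le2\xi^{1+\kappa}$.

Follow the chord from the origin to $(\delta^{1+\kappa},\delta)$, then the curve $t=\vartheta(\xi)$, and then stay at $Y$ until time $T$. The inverse of $\vartheta$ is absolutely continuous because $\bar w>0$. It belongs to $W^{1,r}$ because $\int_\delta^Y\bar w^{1-r}<\infty$. Using (7), (8) and (9), and letting $\delta\to0$, we find
$$V(0,T)\le K\big(E(0,T)+Y^\eta+T\big).$$
The right side tends to zero with $T$, which contradicts (H). $\square$

## 5 Absence of relaxation gap

**Theorem 1 (Scalar problems).** *Let $N=1$, let Assumption 1 hold, and let $q\ge\max\{r/3,3/2\}$. Every $q$-admissible trajectory costs at least $p^*$. Under Assumption 2, $p_q^*(C)=p^*$.*

**Proof.** By Proposition 2 it suffices to prove the first assertion, and for this we may take $q=\max\{r/3,3/2\}$. Call $[s,t]$ *good* if $V(s,t)\le E(s,t)$. We must show that $[a,b]$ is good. A union of two adjacent good intervals is good. By Proposition 6, $[s,t]$ is good whenever all compact subintervals of $(s,t)$ are good.

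The coefficient of $u^r$ in $l$ is nonnegative on $[a,b]\times\mathscr X$. Let $Z$ be its zero set there. Along a compact piece of the trajectory that avoids $Z$, we have $l\ge c|u|^r-K$, so Proposition 1 applies. Hence $[s,t]$ is good if the trajectory avoids $Z$ on $(s,t)$.

The set $Z$ is semialgebraic with empty interior. So, after removing finitely many times, it consists over each remaining open interval of finitely many disjoint analytic graphs [12]. It suffices to treat a compact subinterval $[s,t]$ of one such interval. After subdividing, we may assume that the trajectory meets only one graph $\zeta$, on a closed set $S$ of times. Removing the two good end pieces, we may also assume that $s,t\in S$.

Let $I_1,I_2,\dots$ be the components of $[s,t]\setminus S$. Their closures are good. The complement of $I_1\cup\dots\cup I_m$ consists of finitely many closed intervals with end points in $S$. On these intervals follow $\zeta$, with the original relaxed control on $S$ and $\delta_{\dot\zeta}$ off $S$. This is a Lipschitz relaxed trajectory, because $\dot x=\dot\zeta$ a.e. on $S$. Proposition 1 gives
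$$V(s,t)\le E(s,t)+K\sum_{k>m}|I_k|.$$
Letting $m\to\infty$ completes the proof. $\square$

**Remark 2.** Piecewise linear interpolants converge in $W^{1,r}$, so $p^*$ is also the infimum over Lipschitz functions. Theorem 1 therefore excludes the Lavrentiev phenomenon between $W^{1,q}$ and $W^{1,\infty}$.

In higher dimension we truncate the velocity and use a Glaeser-type inequality [13], which also underlies the treatment of smooth weights in [8].

**Theorem 2 (Multivariate problems).** *Let $N\ge2$, let Assumption 1 hold, and let $q\ge(r+2)/3$. Every $q$-admissible trajectory costs at least $p^*$. Under Assumption 2, $p_q^*(C)=p^*$.*

**Proof.** Again it suffices to prove the first assertion, with $q=(r+2)/3$. Put
$$u_M=u1_{|u|\le M},\qquad\delta=\int_{|u|>M}|u|\,d\mu=o(M^{1-q}).$$
Replace $u$ by $u_M$, and add a constant velocity of size $O(\delta)$ to restore the final point. The state changes by at most $2\delta$. Then take a convex combination with the straight trajectory from $x_a$ to $x_b$, giving the latter weight $K\delta$. That trajectory is interior, so for a suitable $K$ the result stays in $\mathscr X$. Its state $y$ and its bounded velocity variable $v$ satisfy $|y-x|\le K\delta$ and $|v-u_M|\le K\delta\langle u_M\rangle$.

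Fix $S\ge1$ and put $g(s)=l\big(t,x+s(y-x),u_M+s(v-u_M)\big)$. For large $M$ we have $g\ge0$ and $|g''|\le K\delta^2\langle u_M\rangle^r$ on $[-S,1]$. Taylor's formula at $s=-S$ bounds $g'(0)$ from above, and we obtain
$$g(1)\le(1+1/S)\,g(0)+KS\delta^2\langle u_M\rangle^r.$$
As $M\to\infty$, we have $\int g(0)\,d\mu\to\int l\,d\mu$ and
$$\delta^2\int\langle u_M\rangle^rd\mu\le K\delta^2M^{r-q}=o(M^{r+2-3q})=o(1).$$
Proposition 1 gives $p^*\le(1+1/S)\int l\,d\mu$. Let $S\to\infty$. $\square$

## 6 Convergence without a mass bound

Let $q$ be an integer with $2\le q\le r$. As in [1], write $u=z/w$ with $|z|^2+w^2=1$ and $w\ge0$, so that $w=1/\langle u\rangle$. Put $\tilde l=w^rl(t,x,z/w)$, and recall the normalization $l\ge0$. Let $g_0=1$, let $g_1=(t-a)(b-t)$, and let $g_2,\dots,g_{N+1}$ be the analogous quadratics describing $\mathscr X$.

For $d$ large enough, let $p_{q,d}(C)$ be the infimum of $L(\tilde l)$ over linear functionals $L$ on polynomials of degree at most $2d$ in $(t,x,z,w)$, subject to

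$$
\begin{aligned}
&L\big((|z|^2+w^2-1)h\big)=0,\qquad L(gh^2)\ge0\quad\text{for }g\in\{g_i,\ wg_i,\ \tilde l\},\\
&L\big(w^r\partial_tv+w^{r-1}z\cdot\nabla_xv\big)=v(b,x_b)-v(a,x_a),\qquad L(w^{r-q})\le C.
\end{aligned}\tag{10}
$$

Here $h$ ranges over all polynomials allowed by the degree, and $v(t,x)$ over polynomials of degree at most $2d-r$. This is a semidefinite program. Compared with [1], the moment bound is weaker, and redundant localizing constraints are added, including one for $\tilde l$. For $q<r$, no bound is imposed on the mass $L(1)$.

**Theorem 3 (Convergence).** *If $l\ge0$ on $\Omega$ and $q$ is an integer with $2\le q\le r$, then $p_{q,d}(C)\uparrow p_q^*(C)$ as $d\to\infty$. Under Assumption 2 and the hypotheses of Theorem 1 or 2, the limit is $p^*$.*

**Proof.** Monotonicity is clear. Let $\mu$ be feasible in (2) with finite cost. By Richter's theorem [15, Theorem 1.24], the integrals of finitely many $\mu$-integrable functions are matched by a finitely atomic positive measure $\mu'$ on $\Omega$. Match the cost, the $q$-th moment and the Liouville constraints of order $d$. Integration against $\langle u\rangle^r\mu'$ is then feasible in (10), with the same cost. Thus $p_{q,d}(C)\le p_q^*(C)$.

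Conversely, suppose that $p=\lim_d p_{q,d}(C)$ is finite, and take feasible $L_d$ with $L_d(\tilde l)\to p$. Put $\Lambda_d(h)=L_d(w^{r-q}h)$. The quadratic module $Q$ generated by the $g_i$, the $wg_i$ and $\pm(|z|^2+w^2-1)$ is Archimedean and satisfies $wQ\subset Q$. So, for each $h\in Q$, $\Lambda_d(h)\ge0$ for large $d$. Since $\Lambda_d(1)\le C$, the sequence $\Lambda_d(h)$ is bounded for every polynomial $h$.

A subsequence of $\Lambda_d$ therefore converges pointwise to a functional that is nonnegative on $Q$. By Putinar's theorem [14], this functional is integration against a positive measure $\rho$ on the compact set defined by $Q$. The mass of $\rho$ is at most $C$.

The measure $\mu=w^q\rho$ is carried by $\{w>0\}$, which we identify with $\Omega$. Since $q\ge2$, the polynomial $w^q\partial_tv+w^{q-1}z\cdot\nabla_xv$ vanishes at $w=0$. Hence $\mu$ satisfies the Liouville equation for polynomial $v$, and by density for $v\in C^1$. So $\mu$ is feasible in (2).

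To recover the cost we use high powers as cut-offs, a familiar device in proofs of Positivstellensätze (see e.g. [16]). From $L_d\big(\tilde l\,(1-w^{r-q})^{2k}\big)\ge0$ we get, for large $d$,
$$L_d(\tilde l)\ge\Lambda_d\Big(\tilde l\sum_{j=0}^{2k-1}(1-w^{r-q})^j\Big).$$
Let $d\to\infty$ and then $k\to\infty$. Monotone convergence gives
$$p\ge\int_{\{w>0\}}\tilde l\,w^{q-r}d\rho=\int l\,d\mu\ge p_q^*(C).\qquad\square$$

## 7 Examples

In this section $[a,b]=[0,1]$, $\mathscr X=[-1,1]^N$ and $x_a=x_b=0$.

**Theorem 4 (Sharpness).** *Let $r\ge4$ be even, and consider either of the following cases:*

1. *$1<q<\max\{r/3,3/2\}$, with $N=1$;*
2. *$1<q<(r+2)/3$, with a suitable $N$ depending on $r$ and $q$.*

*There is a polynomial Lagrangian of degree $r$ in the velocity, satisfying Assumption 1, for which $x\equiv0$ minimizes (1) and yet $p_q^*(C)<p^*$ for every $C>1$.*

These problems satisfy Assumption 2 for every exponent, including the exponent $r$ of [1]. For integer $q$, after adding a constant to $l$, Theorem 3 shows that the hierarchy converges to a wrong value.

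We first reduce Theorem 4 to the construction of a barrier. We write $x_1$ for the first state coordinate.

**Proposition 7 (Barrier).** *Let $l_0$ be a polynomial of degree $r$ in the velocity, nonnegative for $t\ge0$ and zero at zero velocity. Let $U$ be a relatively open subset of $(0,1]\times(0,1]$, and let $c_0>0$. Suppose that:*

*(a) every $\mathscr X$-valued $W^{1,r}$ trajectory from the origin along which $(t,x_1)$ enters $U$ has $l_0$-cost at least $c_0$;*

*(b) some $W^{1,q}$ trajectory $x^*$ from the origin, defined for small times, has finite $l_0$-cost and satisfies $(t,x_1^*(t))\in U$ for all small $t>0$.*

*Then the conclusion of Theorem 4 holds for $l=l_0-h$, with a suitable polynomial $h(t,x_1)$.*

**Proof.** Let $\bar x$ follow $x^*$ on $[0,T]$ and return linearly to $0$ on $[T,1]$. For small $T$, its $l_0$-cost is less than $c_0/2$. Take a continuous bump $h_0\ge0$ centred on a piece of the graph of $\bar x_1$, with compact support in $U$, such that
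$$\int_0^1\max_{x_1}h_0(t,x_1)\,dt=\int_0^1h_0(t,\bar x_1(t))\,dt=c_0.$$
Approximating $h_0/x_1^2$ uniformly from below gives a polynomial $h$, divisible by $x_1^2$, with $h_0-c_0/2\le h\le h_0$ on $[0,1]\times[-1,1]$.

Every admissible $W^{1,r}$ trajectory has nonnegative $l$-cost. Indeed, either it avoids $U$, so that $h\le0$ along it, or (a) applies. The zero trajectory costs $0$, so it is optimal. On the other hand, $\bar x$ has negative $l$-cost. For $C>1$, mix the occupation measure of the zero trajectory with a small proportion of that of $\bar x$. The result is feasible in (2) and has negative cost. $\square$

The following three constructions verify (a) and (b), and so prove Theorem 4. Each uses the bound $|x(t)|\le Kt^{1-1/r}$ for $W^{1,r}$ trajectories from the origin. The first two rely on the scaling mechanism of [4, 6].

### 7.1 Scalar problems of degree at least six

Choose $m$ with $q<m<r/3$, and put
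$$\beta=1-\frac1m,\qquad l_0=(tu-\beta x)^2u^{r-2},\qquad U=\{x>t^\beta\}.$$
The function $x^*=2t^\beta$ has zero cost and satisfies (b).

Along a $W^{1,r}$ trajectory, $\xi=x/t^\beta$ starts at $0$. If the trajectory enters $U$, there is an interval $I$ on which $\xi\ge0$ passes from $0$ to $1$. We have $tu-\beta x=t^{1+\beta}\dot\xi$, and $u\ge\beta\xi t^{-1/m}$ wherever $\dot\xi>0$. Thus on $I$
$$l_0\ge\beta^{r-2}\,\xi^{r-2}\,\dot\xi_+^2\,t^{4-r/m}.$$
By the Cauchy–Schwarz inequality,
$$\frac4{r^2}\le\Big(\int_I\xi^{r/2-1}\dot\xi_+\,dt\Big)^2\le\beta^{2-r}\int_Il_0\,dt\int_0^1t^{r/m-4}\,dt.$$
The last integral is finite precisely because $m<r/3$. This proves (a).

### 7.2 Scalar problems of degree four

Put
$$l_0=u^2\big((1-3x^2u)^2+(t-x^3)^2u^2\big),\qquad U=\{x>\sqrt t/2\}.$$
The function $x^*=t^{1/3}$ has zero cost and satisfies (b) for $q<3/2$.

Where $0\le x\le\sqrt t/2$, we have $t-x^3\ge3x^2$. With $s=3x^2u$, this gives $l_0\ge u^2((1-s)^2+s^2)\ge u^2/2$. A $W^{1,4}$ trajectory that enters $U$ has a first time $T>0$ with $x(T)=\sqrt T/2$. Between its last zero before $T$ and time $T$, it pays at least $x(T)^2/(2T)=1/8$. This proves (a).

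### 7.3 Multivariate problems

Propositions 4 and 5 depend on the exponents of $w$ being integers. Additional velocities make fractional exponents available.

Put $\alpha=(r-1)/3$. Choose a multiple $M>r$ of $3$ so large that $n=\alpha-r/M>q-1$. Define the integers
$$J=M\alpha,\qquad k=\frac{J-M}2+r+1.$$
Then $M$, $J-r$ and $k$ lie in $\{1,\dots,J\}$, and
$$\frac{J-r}M=n,\qquad r-\frac{2k}M=2n+2-\frac2M.\tag{11}$$

Take $N=J+1$. Write $x$ for the first state, $u$ for its velocity, and $v_1,\dots,v_J$ for the other velocities. Put
$$l_0=u^{r-4}\sum_{j=1}^{J-1}(uv_{j+1}-v_1v_j)^2+u^{r-2}\Big((v_M-1)^2+(xu-v_{J-r})^2+t\,v_k^2\Big),$$
and let $U=\{x>t+t^\beta\}$ with $\beta=\alpha/(\alpha+1)$.

For (b), take $x=((1+1/n)t)^{n/(n+1)}$, so that $x=u^{-n}$, and take $v_j=u^{1-j/M}$. For small $t$, this trajectory lies in $U$ and all its velocities are at most $u\asymp t^{-1/(n+1)}\in L^q$. Every term of $l_0$ vanishes except the last. By (11), that term equals $tu^{2n+2-2/M}$, which is integrable.

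For (a), we claim that
$$l_0\ge c\min\{u^{\alpha+1},\ ut^{-\beta}\}\qquad\text{whenever }u\ge1\text{ and }0\le x\le2t^\beta.\tag{12}$$
Fix a small $\varepsilon>0$. We may suppose that $l_0\le\varepsilon^2u^{\alpha+1}=\varepsilon^2u^{r-2\alpha}$. Put $\pi_j=v_ju^{j/M-1}$. Since $j/M\le\alpha$ for $j\le J$, the terms of $l_0$ give
$$|\pi_{j+1}-\pi_1\pi_j|\le\varepsilon,\qquad|\pi_M-1|\le\varepsilon,\qquad|xu^n-\pi_{J-r}|\le\varepsilon.$$

By induction, $|\pi_j-\pi_1^j|\le j\varepsilon\max\{1,|\pi_1|\}^j$. The case $j=M$ forces $|\pi_1|$ to be close to $1$. So, for $\varepsilon$ small in terms of $J$ alone, $|\pi_k|\ge1/2$ and $xu^n\ge1/2$. The latter gives $t^\beta\ge u^{-n}/4$, and hence $t^{1+\beta}\ge cu^{-2n-n/\alpha}$. Using (11) and $r/\alpha>2$, we obtain
$$l_0\ge\tfrac14tu^{2n+2-2/M}\ge c\,t^{-\beta}u^{1+(r/\alpha-2)/M}\ge c\,ut^{-\beta}.$$
This proves (12).

Along a $W^{1,r}$ trajectory, $\xi=(x-t)/t^\beta$ starts at $0$, because $\beta<1-1/r$. Where $0\le\xi\le1$ and $\dot\xi>0$, we have
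$$0\le x\le2t^\beta,\qquad u\ge1+\beta\xi t^{\beta-1},\qquad\dot\xi\le ut^{-\beta}.$$
In particular $u^\alpha\ge(\beta\xi)^\alpha t^{-\beta}$, so (12) gives $l_0\ge c\,\xi^\alpha\dot\xi$. Passing from $\xi=0$ to $\xi=1$ therefore costs at least $c/(\alpha+1)$. This proves (a) and completes the proof of Theorem 4. $\square$

For $r=6$ and $q=2$, one may take $M=12$, which gives $N=21$.

## 8 Conclusion

Under Assumption 1 and for $r\ge4$, the exponent $r$ in the moment bound of [1] can be lowered to $\max\{r/3,3/2\}$ for scalar problems, and to $(r+2)/3$ uniformly in the dimension. Neither value can be improved. For integer exponents, a localizing constraint on the Lagrangian takes the place of the mass bound.

For a fixed dimension $N\ge2$, our results place the threshold between these two values but do not determine it. Lagrangians that are unbounded below and problems with constraints on the velocity are not covered.

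## References

1. K. Sehnalová, D. Henrion, M. Korda, M. Kružík. Solving unbounded calculus of variations problems with the moment-SOS hierarchy. arXiv:2503.12987, 2025.
2. J. B. Lasserre, D. Henrion, C. Prieur, E. Trélat. Nonlinear optimal control via occupation measures and LMI-relaxations. *SIAM J. Control Optim.* 47, 2008.
3. M. Claeys, D. Henrion, M. Kružík. Semi-definite relaxations for optimal control problems with oscillation and concentration effects. arXiv:1412.2278, 2014.
4. B. Manià. Sopra un esempio di Lavrentieff. *Boll. Un. Mat. Ital.* 13, 1934.
5. J. M. Ball, V. J. Mizel. One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation. *Arch. Rational Mech. Anal.* 90, 1985.
6. A. C. Heinricher, V. J. Mizel. The Lavrentiev phenomenon for invariant variational problems. *Arch. Rational Mech. Anal.* 102, 1988.
7. F. H. Clarke, R. B. Vinter. Regularity of solutions to variational problems with polynomial Lagrangians. *Bull. Polish Acad. Sci. Math.* 34, 1986.
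8. M. Borowski, I. Chlebicka, F. De Filippis, B. Miasojedow. Absence and presence of Lavrentiev's phenomenon for double phase functionals upon every choice of exponents. arXiv:2303.05877, 2023.
9. M. Borowski, P. Bousquet, I. Chlebicka, B. Lledos, B. Miasojedow. Discarding Lavrentiev's gap in non-autonomous and non-convex variational problems. arXiv:2410.14995, 2024.
10. R. J. Aumann. Integrals of set-valued functions. *J. Math. Anal. Appl.* 12, 1965.
11. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
12. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
13. G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13, 1963.
14. M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42, 1993.
15. K. Schmüdgen. *The Moment Problem*. Springer, 2017.
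16. M. Schweighofer. Optimization of polynomials on compact semialgebraic sets. *SIAM J. Optim.* 15, 2005.
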